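# Model Order Selection with Almost as Many Sources as Sensors in Unknown Stationary Elliptical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many sources can $m$ sensors count when the noise scatter matrix is only known to be Toeplitz? Toeplitz rectification has been justified for a fixed number of sources, and covariance differencing stops at $m/2$. This paper shows that the covariance matrix generically determines the order $p$ if and only if $p\le m+1-\sqrt{2m}$. Rectification is then replaced by a semidefinite program, which has a sharp phase transition at $m-p\sim2\sqrt m$ for a random signal subspace. With fewer sources, the program recovers every Toeplitz scatter matrix, whatever the powers and correlations of the sources. The transition is proved for a general class of linear noise structures. Combined with a Maronna $M$-estimator, the program gives the exact order in heavy-tailed elliptical noise from $O(m^2/(m-p))$ snapshots. In particular, $O(m)$ snapshots suffice when the sources fill any fixed fraction of the dimensions less than one.

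## I. Introduction

In white noise, the number of sources can be read from the eigenvalues of the covariance matrix [3], even when it grows with the dimension [4]. Correlated noise has to be whitened first. This can be done with noise-only snapshots [5]. When there are none, the noise structure must be used to separate noise from sources.

For stationary noise, Vinogradova, Couillet and Hachem [6] average the diagonals of the sample covariance matrix, and Tian and Yao [7] treat long-range dependence. Terreaux, Ovarlez and Pascal [1] combine this rectification with Maronna's estimators to select the model order in Complex Elliptically Symmetric (CES) noise. Their framework now includes Tyler's estimator [2].

In these works the number $p$ of sources is fixed, so that averaging erases the sources. This fails when $p$ is comparable to $m$. For a mixing matrix $M$ with unitarily invariant law, the sources add $m^{-1}\mathbb E\operatorname{Tr}(MM^H)\,I_m$ to the mean of the rectified matrix. Covariance differencing [8] cancels the noise exactly, but it doubles the rank of the signal and so saturates at $m/2$.

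This paper determines the actual limit and gives a method that nearly reaches it.

- Theorem 1 gives the largest identifiable order for every $m$. It is the analogue, for stationary noise, of Ledermann's bound in factor analysis [9], [10].
- Theorem 2, the main result, gives the sharp phase transition of a convex whitening step.
- Theorem 3 gives exact order selection from CES snapshots.

For diagonal noise, the convex program is minimum trace factor analysis [10], and its transition is the subject of the ellipsoid fitting conjecture [11]. That threshold was obtained up to a constant in [12], [13], and exactly for an approximate version of the problem in [14]. I recall that proofs of the full conjecture were announced in 2026, including one by Misiakiewicz and Wen that separates the large and small coordinates of a dual vector. I have not been able to consult them, and I claim neither the diagonal case nor that idea.

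Ellipsoid fitting has independent constraints. For Toeplitz noise, the constraints are all the sample autocovariances of a single time series, and they are dependent. The proof below uses no independence between constraints. It relies on Gordon's theorem and on an interpolation technique for functionals of Gaussian vectors [16], [17]. The resulting threshold is the one that conic geometry predicts for Gaussian constraints [15].

Section II gives the model and Section III the identifiability limit. Section IV presents the method, and Section V compares the thresholds. The proofs are in the appendices.

*Notations.* $\mathbb H_m$ is the real space of $m\times m$ Hermitian matrices, with $\langle A,B\rangle=\operatorname{Tr}(AB)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is a Euclidean norm. The positive and negative parts of $A$ are $A_+$ and $A_-$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one.

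## II. Model and Assumptions

As in [1], the snapshots are
$$
y_i=Ms_i+\sqrt{\tau_i}\,C^{1/2}x_i\in\mathbb C^m,\qquad i=1,\dots,N.
$$
The matrix $M$ is $m\times p$ of rank $p$. The unknown scatter matrix $C\succ0$ is Toeplitz with first row $(c_0,\dots,c_{m-1})$. Put
$$
R=C+MM^H,\qquad k=m-p,\qquad \mathcal V=\ker M^H .
$$

**Assumption 1 (snapshots).** Given $M$, the triples $(s_i,\tau_i,x_i)$ are i.i.d., and the three members of a triple are independent. The vector $x_i$ is standard complex Gaussian or uniform on the sphere of radius $\sqrt m$. Moreover $\mathbb E s_is_i^H=I_p$ and $\mathbb E\tau_i=1$. For fixed $\nu>4$ and $\mu<\infty$,
$$
\mathbb E\tau_i^{\nu/2}\le\mu,\qquad \sup_{|v|=1}\mathbb E|v^Hs_i|^\nu\le\mu .
$$

**Assumption 2 (signal subspace).** $\mathcal V$ is uniformly distributed among the subspaces of dimension $k$.

This holds for an i.i.d. Gaussian channel with any nonsingular source covariance, which may depend on the channel. Some condition of this kind is needed, because the covariance matrix of a pure complex exponential is itself Toeplitz.

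Theorem 2 allows $C$ to lie in a more general real linear space $\mathbb L\subset\mathbb H_m$. Let $E_1,\dots,E_d$ be an orthonormal basis of $\mathbb L$. The number $\sigma^2=\|\sum_jE_j^2\|$ does not depend on the basis.

**Assumption 3 (noise structure).** $I_m\in\mathbb L$, and $(1+\sigma^2)\log m\le d^{1/8}$ for large $m$.

The space $\mathbb T$ of Hermitian Toeplitz matrices has $d=2m-1$ and satisfies this assumption. Indeed, let $J$ be the shift matrix. The two basis elements of lag $\ell\ge1$ are $J^\ell+(J^\ell)^T$ and $\mathrm i(J^\ell-(J^\ell)^T)$, divided by $\sqrt{2(m-\ell)}$. Their squares add up to at most $2I_m/(m-\ell)$, so $\sigma^2\le3+2\log m$.

## III. Model Order Selection: the Identifiability Limit

The smallest number of sources that explains $R$ is
$$
\operatorname{ord}(R)=\min\{\operatorname{rank}(R-T):\ T\in\mathbb T,\ 0\prec T\preceq R\}.
$$

**Theorem 1 (Largest identifiable order).** *Let $1\le p\le m$.*

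*(i) Suppose $p\le m+1-\sqrt{2m}$. For almost every $M\in\mathbb C^{m\times p}$ and every Toeplitz $C\succ0$, one has $\operatorname{ord}(C+MM^H)=p$.*

*(ii) Suppose $p>m+1-\sqrt{2m}$. For almost every $M'\in\mathbb C^{m\times(p-1)}$ and every Toeplitz $C\succ0$, all Hermitian matrices near $C+M'M'^H$ have order at most $p-1$.*

*Proof.* See Appendix A. ∎

In case (ii), every sufficiently weak $p$-th source is absorbed exactly by a change of the noise and of the other sources. With Gaussian sources and noise, the two models have the same law, so no method can distinguish them at any sample size.

## IV. Model Order Selection: a Convex and Robust Approach

### A. Whitening step

Given an estimate $\hat R$ of $R$, we take the noise of largest power that fits below it:
$$
\hat T\in\arg\max\{\operatorname{Tr}T:\ T\in\mathbb L,\ T\preceq\hat R\}. \tag{1}
$$
This is a semidefinite program in $d$ variables. The next theorem holds over $\mathbb C$ and over $\mathbb R$. Let $n=\dim\mathbb H_k$, which is $k^2$ in the complex case and $k(k+1)/2$ in the real case.

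**Theorem 2 (Sharp transition).** *Let Assumptions 2 and 3 hold, and fix $\varepsilon\in(0,1/2]$. W.h.p., the following statements hold simultaneously for all $C\succ0$ in $\mathbb L$ and all $M$ with $\ker M^H=\mathcal V$.*

*(i) Suppose $n\ge(2+\varepsilon)d$. If $0\le\zeta<1$ and $(1-\zeta)R\preceq\hat R\preceq(1+\zeta)R$, every solution of (1) satisfies*
$$
\|\hat T-C\|_*\le K_\varepsilon\,\zeta\sqrt{m/k}\;\operatorname{Tr}C. \tag{2}
$$
*In particular, for $\hat R=R$ the unique solution is $C$, and $p=\operatorname{rank}(R-\hat T)$.*

*(ii) Suppose $n\le(2-\varepsilon)d$. Then $C$ is not a solution of (1) for $\hat R=R$.*

*For Toeplitz noise, the transition is therefore at $m-p\sim2\sqrt m$.*

*Proof.* See Appendix B. ∎

The bound (2) does not involve the source powers, so strong sources do not degrade the noise estimate.

### B. Estimation of the covariance matrix

To handle heavy-tailed textures, let $\hat R$ be the Maronna $M$-estimator [18] defined by
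$$
\hat R=\frac1N\sum_{i=1}^Nu\Big(\frac1my_i^H\hat R^{-1}y_i\Big)y_iy_i^H,\qquad u(x)=\frac1{1+x\sqrt{m/N}}. \tag{3}
$$
Solve (1) with $\mathbb L=\mathbb T$. Choose $1\le L\le m/2$, and obtain $\check C$ from $\hat T$ by setting the diagonals of lag greater than $L$ to zero.

### C. Model order selection

Let $\theta\in(0,1]$ be the smallest signal-to-noise ratio to be detected. Define $\hat p$ as the number of eigenvalues of $\check C^{-1/2}\hat R\,\check C^{-1/2}$ that exceed $1+\theta/2$.

**Theorem 3 (Consistency of $\hat p$).** *Let Assumptions 1 and 2 hold, with $p\le m-(2+\varepsilon)\sqrt m$ for a fixed $\varepsilon>0$. Suppose that the nonzero eigenvalues of $C^{-1}MM^H$ are at least $\theta$. There is a constant $K=K(\varepsilon,\nu,\mu)$ such that, if*
$$
\varrho:=\frac{KLc_0\,m}{\sqrt{N(m-p)}}+2\sum_{\ell>L}|c_\ell|\ \le\ \frac{\theta\,\lambda_{\min}(C)}{10}, \tag{4}
$$
*then w.h.p. (3) has a unique positive definite solution, $\|\check C-C\|\le\varrho$, and $\hat p=p$.*

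*Proof.* See Appendix C. ∎

Suppose that $(c_\ell)$ is a fixed absolutely summable sequence with a positive spectral density, and fix $\theta$. Then (4) holds with a constant $L$ as soon as $N\ge K'm^2/(m-p)$. If $p/m$ stays below any constant less than one, the order is thus found exactly in the regime $m/N\to c$, for all sufficiently small $c>0$.

## V. Results and Comparisons

For Toeplitz noise, the ranges of orders compare as follows.

| Method | Number of sources |
|---|---|
| Rectification, as analysed in [1], [2], [6], [7] | fixed |
| Covariance differencing [8] | at most about $m/2$ |
| Program (1) | up to $m-(2+o(1))\sqrt m$ |
| Identifiability limit | exactly $\lfloor m+1-\sqrt{2m}\rfloor$ |

Theorem 2 also gives the transition for other noise models.

| Structure | $d$ | $\sigma^2$ | Critical $m-p$ |
|---|---|---|---|
| Real symmetric Toeplitz | $m$ | $O(\log m)$ | $2\sqrt m$ |
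| Hermitian two-level Toeplitz (square planar array) | $\sim4m$ | $O(\log^2m)$ | $\sqrt{8m}$ |
| Hermitian banded, fixed half-width $b$ | $\sim(2b+1)m$ | $\le2b+1$ | $\sqrt{(4b+2)m}$ |
| Real diagonal (ellipsoid fitting) | $m$ | $1$ | $2\sqrt m$ |

## VI. Conclusion

Not knowing the spectrum of a stationary noise costs about $\sqrt{2m}$ of the $m$ dimensions, and a semidefinite program needs only about $2\sqrt m$. With a robust covariance estimate, this program selects the exact order in CES noise. Two questions are not settled here: whether an efficient method works between the two thresholds, and whether the sample size $m^2/(m-p)$ can be reduced when $m-p=o(m)$.

## Appendix A. Proof of Theorem 1

For $M\in\mathbb C^{m\times j}$, let $F_j(M)$ be the orthogonal projection of $MM^H$ on $\mathbb T^\perp$. The orthogonal complement in $\mathbb T^\perp$ of the range of the differential $dF_j(M)$ is
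$$
\mathcal K(M)=\{Y\in\mathbb T^\perp:\ YM=0\}.
$$
Let $D_j$ be the minimum of $\dim\mathcal K(M)$. It is attained for almost every $M$.

**Part (i).** The hypothesis gives $D_{p-1}\ge(m-p+1)^2-(2m-1)\ge1$. Take $M'$ attaining $D_{p-1}$ and a nonzero $Y\in\mathcal K(M')$. Appending to $M'$ a column outside $\ker Y$ shows that $D_p<D_{p-1}$.

The generic rank of $dF_p$ therefore exceeds the dimension of the semialgebraic set $\operatorname{Im}F_{p-1}$. Hence $F_p^{-1}(\operatorname{Im}F_{p-1})$ is semialgebraic with empty interior, and so has measure zero. Outside this set, $C+MM^H$ has order $p$ for every $C$.

**Part (ii).** We use the following lemma.

**Lemma 4.** *If $r^2\le2m-1$, there are polynomials $v_1,\dots,v_r$ and $w_1,\dots,w_r$ of degree less than $m$ whose $r^2$ products $v_iw_j$ are linearly independent.*

*Proof.* Assume $r\ge2$, and put $a=\lceil r/2\rceil$ and $b=\lfloor r/2\rfloor$. It suffices to treat the smallest admissible value $m=2ab+1$.

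Let $f$ and $g$ be generic, hence coprime, of degrees $m-a$ and $m-b$. The $v_i$ are the $z^lf$ with $0\le l<a$ and the $z^lg$ with $0\le l<b$. The $w_j$ are monomials with exponents running from $0$ to $m-1$. For odd $r$, all gaps between exponents equal $a$. For even $r$, the first $a$ gaps equal $a+1$ and the other $a-1$ equal $a$.

A linear relation reads $fA+gB=0$. Here $A$ is a combination of the distinct monomials $z^lw_j$ with $l<a$, and $B$ is a combination of those with $l<b$. By coprimality, $A=gq$ and $B=-fq$ with $\deg q\le r-2$. The monomials missing from $A$ and $B$ give $r-1$ linear equations for the coefficients $q_0,\dots,q_{r-2}$.

- For odd $r$, they are $(fq)_{ja-1}=0$ for $1\le j\le r-1$. The diagonal entries of this system are the $f_{j(a-1)}$.
- For even $r$, they are $(fq)_{j(a+1)-1}=0$ for $1\le j\le a$, followed by $(gq)_{j(a+1)-1}=0$ for $2\le j\le a$. The diagonal entries are the $f_{ja}$, followed by the $g_{(j-1)a+1}$.

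All these diagonal indices lie within the degrees of $f$ and $g$. With $h=f+z^{3m}g$, the matrix of the system has the form $(h_{e_j-l})_{j,l}$, where $e_j$ is strictly increasing.

Suppose a permutation $(l_j)$ contributes the same monomial to the determinant as the diagonal does. It then has the same value of $\sum_j(e_j-l_j)^2$, and the strict rearrangement inequality forces it to be the diagonal. So the determinant is a nonzero polynomial in the coefficients of $f$ and $g$. Generically, $q=0$ and the relation is trivial. ∎

Take $r=m-p+1$. The hypothesis of (ii) gives $r^2\le2m-1$. A nonzero polynomial in $(v,\bar v)$ cannot vanish identically, so the products remain independent for generic $v_i$ and $w_j(z)=z^{m-1}\overline{v_j(1/\bar z)}$.

Let the coefficient vectors of the $v_i$ form the columns of $V$, and choose $M'$ with $\ker M'^H=\operatorname{range}V$. An element of $\mathcal K(M')$ is a matrix $VZV^H$ whose sums along all diagonals vanish. This means $\sum_{i,j}Z_{ij}v_iw_j=0$, so $Z=0$.

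Thus $D_{p-1}=0$, and $(T,M')\mapsto T+M'M'^H$ is a submersion into $\mathbb H_m$ for almost every $M'$. A submersion is open, which proves (ii). ∎

## Appendix B. Proof of Theorem 2

### A. Preliminaries

We write the proof over $\mathbb C$. Represent $\mathcal V$ as the range of an $m\times k$ matrix $V$ with i.i.d. standard Gaussian entries. Let $\mathbb L_0$ be the traceless part of $\mathbb L$, and $\mathcal P$ the orthogonal projection on it. For $T\in\mathbb H_m$ and $Z\in\mathbb H_k$, put
$$
\mathcal A(T)=V^HTV-(\operatorname{Tr}T)I_k,\qquad X(T,Z)=\langle\mathcal A(T),Z\rangle .
$$
Then $X=g^TQg-\operatorname{Tr}Q$, where $g$ is a real standard Gaussian vector and $Q=Q(T,Z)$ is a symmetric matrix, bilinear in $(T,Z)$. It satisfies
$$
\|Q\|\le\|T\|\|Z\|,\qquad\|Q\|_F\le\|T\|_F\|Z\|_F,\qquad|Qg|\le\|TVZ\|_F,
$$
and
$$
\mathbb E\,X(T,Z)X(T',Z')=\langle T,T'\rangle\langle Z,Z'\rangle. \tag{5}
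$$
Over $\mathbb R$, the right side of (5) is doubled. Lemma 5 below is then applied to $X/\sqrt2$, and only numerical constants change.

In both parts of the proof we will have $d\le k^2$. Hence $k\to\infty$ and
$$
w^2:=(1+\sigma^2)\log m\le k^{1/4}.
$$
We use five standard facts.

**(F1)** The Hanson–Wright inequality [19] states that $|g^TQg-\operatorname{Tr}Q|\le K(\|Q\|_F\sqrt s+\|Q\|s)$ with probability at least $1-2e^{-s}$.

Let $\mathcal X$ and $\mathcal Y$ be compact sets, each spanning at most $k^2$ dimensions, with $\|Q\|_F\le\alpha$ and $\|Q\|\le\alpha/k$ on $\mathcal X\times\mathcal Y$. Then $\sup_{\mathcal X\times\mathcal Y}|X|\le K\alpha k$ with probability at least $1-2e^{-k^2}$. To see this, pass to the symmetric convex hulls and take $1/4$-nets for the norms they define. Each net has at most $9^{k^2}$ points.

**(F2)** Let $f=\sup_j(g^TQ_jg+b_j)$, with $Q_j$ symmetric, $\|Q_j\|\le\lambda$ and $\mathbb E\sup_j|Q_jg|^2\le\rho^2$. Then $\operatorname{Var}f\le4\rho^2$, and for $s\ge1$,
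$$
\mathbb P\big(|f-\mathbb Ef|>K(\rho\sqrt s+\lambda s)\big)\le e^{-s}.
$$
The variance bound is Poincaré's inequality. The set where $|f-\mathbb Ef|\le4\rho$ and $\sup_j|Q_jg|\le2\rho$ thus has probability at least $1/2$. Moving a distance $t$ from this set changes $f$ by at most $4\rho t+\lambda t^2$, and Gaussian isoperimetry gives the tail bound.

**(F3)** Let $G$ be standard Gaussian in $\mathbb L_0$, and let $\xi$ be standard Gaussian in $\mathbb C^m$. Put $\Lambda(\xi)=\sup\{|T\xi|:T\in\mathbb L,\ \|T\|_F\le1\}$. Then
$$
\mathbb E\|G\|^2\le Kw^2,\qquad\mathbb E\Lambda(\xi)^2\le Kw^2 .
$$
Indeed, a centered Gaussian $a\times b$ matrix $Y$ satisfies $\mathbb E\|Y\|^2\le K\log(a+b)\max(\|\mathbb EYY^H\|,\|\mathbb EY^HY\|)$ [20, Ch. 4]. Apply this to $G$ and to $Y=[E_1\xi,\dots,E_d\xi]$, for which $\mathbb EYY^H=\sum_jE_j^2$ and $\mathbb EY^HY=I_d$.

**(F4)** Sudakov's inequality and its dual [21, §3.3] give the following covering bounds, where $G$ is standard Gaussian in a Euclidean space. A set $S$ is covered by $\exp(K(\mathbb E\sup_{x\in S}\langle G,x\rangle)^2)$ unit balls. For any norm $\|\cdot\|_\circ$, the Euclidean unit ball is covered by $\exp(K(\mathbb E\|G\|_\circ/t)^2)$ balls of radius $t$ for that norm.

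**(F5)** Gordon's theorem [22], in the form of [23], reads as follows. Let $G(x,y)$ be a centered Gaussian bilinear form with covariance $\langle x,x'\rangle\langle y,y'\rangle$, and let $g_1,g_2$ be independent standard Gaussian vectors. For compact index sets and continuous $\varphi$,
$$
\mathbb P\Big(\min_x\max_y[G+\varphi]<t\Big)\le2\,\mathbb P\Big(\min_x\max_y\big[|x|\langle g_2,y\rangle+|y|\langle g_1,x\rangle+\varphi\big]\le t\Big).
$$

### B. A comparison lemma

In the next lemma, $(x,y)$ stands for either $(T,Z)$ or $(Z,T)$. The variables $x$ and $y$ range in subspaces of dimension at most $k^2$, and $g_1,g_2$ are independent standard Gaussian vectors of these subspaces.

**Lemma 5.** *Fix $\gamma,\eta\in(0,1)$. There are $\delta_0,\kappa_0\in(0,1)$ such that the following holds for large $k$. Let $\mathcal X$ be a compact subset of the ball of radius $6$, and $\mathcal Y$ a compact convex subset of the unit ball, with $\|Q\|\le\delta_0/k$ on $\mathcal X\times\mathcal Y$. Fix a vector $b$ and a number $\omega\in[0,2k]$, and put $h(b)=\max_{y\in\mathcal Y}\langle b,y\rangle$. Suppose that, with probability at least $3/4$,*

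*(a) $\langle g_1,x\rangle\ge-\omega|x|$ for all $x\in\mathcal X$, and*

*(b) some $y_1\in\mathcal Y$ satisfies $\langle g_2,y_1\rangle-\omega|y_1|\ge\gamma k$ and $\langle b,y_1\rangle\ge-\eta k$.*

*Then, with probability at least $1-e^{-\kappa_0k^2}$, every $x\in\mathcal X$ satisfies*
$$
\max_{y\in\mathcal Y}\,[X(x,y)+\langle b,y\rangle]\ge\frac\gamma8\big(k|x|+h(b)\big)-7\eta k .
$$

*Proof.* Define
$$
\Phi(X)=\min_x\max_y\Big[X(x,y)+\langle b,y\rangle-\frac\gamma8\big(k|x|+h(b)\big)\Big].
$$

*The Gaussian model.* Let $y_2$ attain $h(b)$. W.h.p., $\langle g_2,y_2\rangle\ge-k$. When this and (b) hold, the point $y=(1-\gamma/8)y_1+(\gamma/8)y_2$ satisfies
$$
\langle g_2,y\rangle-\omega|y|\ge\gamma k/2,\qquad\langle b,y\rangle\ge\gamma h(b)/8-\eta k .
$$
By (a) and (F5), $\Phi(G)\ge-\eta k$ with probability at least $1/3$. As $\Phi$ is $6$-Lipschitz in the matrix of $G$, Gaussian concentration gives
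$$
\mathbb P(\Phi(G)<-2\eta k)\le e^{-\kappa\eta^2k^2}.
$$

*Discretization.* Round $x$ and $y$ to nets of $\mathcal X$ and $\mathcal Y$ of precision $\eta/K$, for the norms used in (F1). Each net has at most $e^{K_\eta k^2}$ points. By (F1), rounding changes $X(x,y)$ by at most $\eta k$, uniformly, outside an event of probability $2e^{-k^2}$. The same holds for $G$.

When only the arguments of $X$ are rounded, $\Phi$ takes the form $\min_i\max_j(X_{ij}+a_i+b_j)$ with deterministic $a_i$ and $b_j$. Put $\lambda=K_\eta k/\eta$. This quantity is within $\eta k$ of
$$
F=-\frac1\lambda\log\sum_i\Big(\sum_je^{\lambda(X_{ij}+a_i+b_j)}\Big)^{-1}.
$$
Write $\alpha,\beta$ for pairs $(i,j)$. Differentiation gives $\sum_\alpha|\partial_\alpha F|=1$ and $\sum_{\alpha,\beta}|\partial_{\alpha\beta}F|\le4\lambda$. Hence $\psi=(1+e^{\lambda(F+5\eta k)})^{-1}$ satisfies
$$
\sum_{\alpha,\beta}|\partial_{\alpha\beta}\psi|\le5\lambda^2\psi .
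$$
We have $F(G)\ge-4\eta k$ outside an event whose probability is exponentially small in $k^2$. Therefore $\mathbb E\psi(G)\le e^{-\kappa_1k^2}$ for some $\kappa_1=\kappa_1(\eta)\in(0,1)$.

*Interpolation.* Take $G$ independent of $g$, and put $H(t)=\mathbb E\psi(\sqrt tX+\sqrt{1-t}\,G)$. Gaussian integration by parts gives $\mathbb E[X_\alpha\phi(g)]=\mathbb E\langle Q_\alpha g,\nabla\phi(g)\rangle$. With $\Gamma_{\alpha\beta}=2g^TQ_\alpha Q_\beta g$, whose mean is the covariance (5), we get
$$
H'(t)=\frac12\sum_{\alpha,\beta}\mathbb E\big[(\Gamma_{\alpha\beta}-\mathbb E\Gamma_{\alpha\beta})\,\partial_{\alpha\beta}\psi\big]\le3\lambda^2\,\mathbb E[D\psi],
$$
where $D=\max_{\alpha,\beta}|\Gamma_{\alpha\beta}-\mathbb E\Gamma_{\alpha\beta}|$.

Now $\|Q_\alpha Q_\beta\|_F\le6\delta_0/k$ and $\|Q_\alpha Q_\beta\|\le\delta_0^2/k^2$. By Hanson–Wright and a union bound,
$$
\mathbb P(D>s)\le2\exp\big(4K_\eta k^2-\kappa k^2\min(s,s^2)/\delta_0^2\big).
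$$
Define the constant $s_0$ by $3\lambda^2s_0=\kappa_1k^2/2$. Then choose $\delta_0$ so small that $3\lambda^2\mathbb E[D\mathbf 1_{D>s_0}]\le e^{-k^2}$ for large $k$. Since $\psi\le1$,
$$
H'\le\tfrac12\kappa_1k^2H+e^{-k^2},\qquad\text{so}\qquad H(1)\le2e^{-\kappa_1k^2/2}.
$$
Finally, $\psi\ge1/2$ whenever $F\le-5\eta k$. So $F(X)>-5\eta k$, and hence $\Phi(X)\ge-7\eta k$, with the stated probability. ∎

### C. Proof of part (i)

Here $d\le n\le k^2$. Introduce the norm
$$
\|T\|_{(k)}=\min_{T=T_1+T_2}\big(\|T_1\|_F+k^{-1/2}\|T_2\|_*\big)=\max\{\langle T,Y\rangle:\|Y\|_F\le1,\ \|Y\|\le k^{-1/2}\}.
$$
We shall prove that, w.h.p.,
$$
\operatorname{Tr}\big[(V^HTV)_+\big]\ge\kappa_\varepsilon k^{3/2}\|T\|_{(k)}\qquad\text{for all }T\in\mathbb L_0. \tag{6}
$$

Let $\mathcal S=\{T\in\mathbb L_0:\|T\|_{(k)}=1\}$. Every $T\in\mathcal S$ has $\|T\|_F\le\sqrt k$. Its optimal $T_1$ and $T_2$ can be taken diagonal in an eigenbasis of $T$, so its eigenvalues satisfy $\sum_i\min(t_i^2,|t_i|/\sqrt k)\le4$.

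Fix a small $\delta>0$. Split $T=T^{\rm s}+T^{\rm m}+T^{\rm l}$ according to whether $|t_i|$ lies in $[0,\delta/\sqrt k]$, in $(\delta/\sqrt k,k^{1/6}]$, or above $k^{1/6}$. Put $T^{\rm h}=T^{\rm m}+T^{\rm l}$. Then
$$
\|T^{\rm s}\|_F\le2,\qquad\|T^{\rm m}\|_F\le2k^{1/3},\qquad\|T^{\rm l}\|_*\le4\sqrt k,
$$
$$
\operatorname{rank}T^{\rm l}\le4k^{1/3},\qquad\operatorname{rank}T^{\rm h}\le4k/\delta^2 .
$$

**1) A small covering of $\mathcal S$.** Write $T=\mathcal PT_1+\mathcal PT_2$. By (F3), the set $\{\mathcal PT_2:\|T_2\|_*\le\sqrt k\}$ has Gaussian width at most $K\sqrt k\,w$. By (F4), $\mathcal S$ is covered by $e^{Kkw^2}$ Frobenius balls of radius $2$ in $\mathbb L_0$. Each of these is covered by $e^{Kkw^2/\delta^4}$ spectral balls of radius $\delta^2/(2\sqrt k)$. So there is a deterministic set $\mathcal N\subset\mathcal S$ with $\log\#\mathcal N\le K_\delta k^{5/4}$ and
$$
\mathcal S\subset\mathcal N+\mathcal U,\qquad\mathcal U=\{U\in\mathbb L_0:\ \|U\|_F\le4,\ \|U\|\le\delta^2/\sqrt k\}.
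$$

**2) The large eigenvalues.** Let $\mathcal E$ be the set of unit vectors lying in the range of $T^{\rm l}$ for some $T\in\mathcal N$. Such a vector is $x=Tz$ with $|z|\le k^{-1/6}$, so $|\xi^Hx|\le k^{1/3}\Lambda(\xi)$. By (F3), the Gaussian width of $\mathcal E$ is $O(k^{1/3+1/8})=o(\sqrt k)$.

For a real standard Gaussian matrix $W$ with $k$ rows, $\mathbb E\sup_{x\in\mathcal E}\big||Wx|-\sqrt k\big|$ is at most a constant times this width [19, Thm. 9.1.1]. Apply this to the real and imaginary parts of $V^Hx$. W.h.p., $|V^Hx|^2=k(1+o(1))$ uniformly on $\mathcal E$.

The nonzero eigenvalues of $V^HT^{\rm l}V$ are then those of $T^{\rm l}$ multiplied by $k(1+o(1))$. There are $o(k)$ of them. Hence, for all $T\in\mathcal N$,
$$
\operatorname{Tr}\mathcal A(T^{\rm l})=o(k^{3/2}),\qquad\tfrac k2\|T^{\rm l}\|_*\le\|\mathcal A(T^{\rm l})\|_*\le3k\|T^{\rm l}\|_* . \tag{7}
$$

**3) The middle eigenvalues.** Fix $T\in\mathcal N$ and put $B=\mathcal A(T^{\rm h})$. The matrices $\mathcal A(T^{\rm m})$ and $\mathcal A(T^{\rm l})$ are independent. Condition on the latter, and write $\mathbb E'$ for the conditional expectation.

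Fact (F2) applies to $\|B\|_*$, to $\operatorname{Tr}B$ and to $\|\mathcal A(T^{\rm m})\|_*$, with $\lambda=k^{1/6}$ and $\rho=2k^{5/6}$. Take $s=k^{13/10}$. The deviations are then $o(k^{3/2})$, and $e^{-s}\#\mathcal N\to0$. Jensen's inequality and the triangle inequality give
$$
\mathbb E'\|B\|_*\ge\max\big(\|\mathcal A(T^{\rm l})\|_*,\ \mathbb E\|\mathcal A(T^{\rm m})\|_*-\|\mathcal A(T^{\rm l})\|_*\big).
$$

Let $Y$ attain the maximum that defines $\|T^{\rm m}\|_{(k)}$. Hanson–Wright and a net of the unit sphere of $\mathbb C^k$ give $\mathbb E\|\mathcal A(Y)\|^2\le Kk$. By (5), Cauchy–Schwarz and the variance bound in (F2),
$$
n\|T^{\rm m}\|_{(k)}=\mathbb E\langle\mathcal A(T^{\rm m}),\mathcal A(Y)\rangle\le K\sqrt k\,\big(\mathbb E\|\mathcal A(T^{\rm m})\|_*+2\rho\big).
$$
In the other direction, (5) gives $\mathbb E\|\mathcal A(T^{\rm m})\|_*\le\sqrt{kn}\,\|T^{\rm m}\|_F=o(k^2)$.

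Combine these bounds with (7) and with $2\operatorname{Tr}B_+=\|B\|_*+\operatorname{Tr}B$. W.h.p., uniformly over $\mathcal N$,
$$
\operatorname{Tr}B=o(k^{3/2}),\qquad\|B\|_F=o(k^2),\qquad\operatorname{Tr}B_+\ge\kappa k^{3/2}\|T^{\rm h}\|_{(k)}-o(k^{3/2}). \tag{8}
$$
The constant $\kappa$ here is absolute.

**4) The small eigenvalues.** Fix $T\in\mathcal N$, and let $\Pi$ be the projector on $\ker T^{\rm h}$. Put
$$
\mathcal X=\{T^{\rm s}+\Pi U\Pi:\ U\in\mathcal U\},\qquad\mathcal Y=\{Z:\ 0\preceq Z\preceq k^{-1/2}I_k\}.
$$
The remainder $U'=U-\Pi U\Pi$ has rank at most $8k/\delta^2$ and spectral norm at most $2\delta^2/\sqrt k$. Thus $\|U'\|_F\le6\delta$. By (F1), $|X(U',Z)|\le K\delta k$ on $\mathcal U\times\mathcal Y$, outside an event of probability $2e^{-k^2}$.

On $\mathcal X\times\mathcal Y$, the process $X$ depends only on $\Pi V$, which is independent of $B$. Moreover $\|Q\|\le2\delta/k$ there. Condition on a value of $B$ that satisfies (8). We check the hypotheses of Lemma 5 with $b=B$ and $\omega=\sqrt d+\sqrt k$.

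Condition (a) holds w.h.p., because $\mathcal X$ spans at most $d$ dimensions. For (b), take $y_1=(g_2)_+/(3k)$, where $g_2$ is standard Gaussian in $\mathbb H_k$. W.h.p. $\|g_2\|\le3\sqrt k$, so $y_1\in\mathcal Y$. By symmetry and concentration, $\|(g_2)_+\|_F=\sqrt{n/2}+O_{\mathbb P}(1)$. Since $n\ge(2+\varepsilon)d$, w.h.p.
$$
\langle g_2,y_1\rangle-\omega\|y_1\|_F=\frac{\|(g_2)_+\|_F}{3k}\big(\|(g_2)_+\|_F-\omega\big)\ge\gamma k,
$$
where $\gamma>0$ depends only on $\varepsilon$. By unitary invariance, $\langle B,y_1\rangle$ has mean $O(|\operatorname{Tr}B|/\sqrt k)$. By Poincaré's inequality, its standard deviation is at most $\|B\|_F/(3k)$. Both are $o(k)$ by (8), so (b) holds w.h.p.

Lemma 5 applies when $2\delta\le\delta_0$, and its failure probability allows a union bound over $\mathcal N$. Every $S\in\mathcal S$ can be written $S=T^{\rm h}+x+U'$ with $T\in\mathcal N$ and $x\in\mathcal X$. Hence, w.h.p.,
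$$
k^{-1/2}\operatorname{Tr}\big[\mathcal A(S)_+\big]=\max_{Z\in\mathcal Y}X(S,Z)\ge\kappa\gamma k\big(\|x\|_F+\|T^{\rm h}\|_{(k)}\big)-K(\eta+\delta)k-o(k).
$$
The sum $\|x\|_F+\|T^{\rm h}\|_{(k)}$ is at least $1-6\delta$. Choosing $\eta$ small, and then $\delta$ small, proves (6).

**5) Stability.** Write $(1+\zeta)C-\hat T=tI_m+\Delta$ with $\Delta\in\mathbb L_0$. The matrix $(1-\zeta)C$ is feasible in (1), so $tm\le2\zeta\operatorname{Tr}C$. Since $\hat T\preceq(1+\zeta)R$ and $M^HV=0$,
$$
-V^H\Delta V\preceq tV^HV .
$$
By (6), this forces $t\ge0$. W.h.p. $\|V\|_F^2\le2mk$, and (6) then gives $\|\Delta\|_{(k)}\le K_\varepsilon tm/\sqrt k$. Finally, $\|\Delta\|_*\le\sqrt m\,\|\Delta\|_{(k)}$ and
$$
\|\hat T-C\|_*\le\zeta\operatorname{Tr}C+tm+\|\Delta\|_* .
$$
This proves (2). ∎

### D. Proof of part (ii)

It suffices to find $T\in\mathbb L_0$ with $V^HTV\succ0$. Indeed, $MM^H+sT\succeq s'I_m$ then holds for some $s,s'>0$. The matrix $C-sT+s'I_m$ is feasible in (1) and has a larger trace than $C$.

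The property $V^HTV\succ0$ survives the deletion of columns of $V$. We may therefore take the largest $k$ with $n\le(2-\varepsilon)d$, so that $d\le k^2\le4d$ for large $m$. By separation of convex sets, it is enough to show that
$$
\mathcal B(Z):=\mathcal P(VZV^H)\ne0\qquad\text{for all }Z\succeq0\text{ with }\|Z\|_F=1 .
$$
For $T\in\mathbb L_0$, we have $\langle\mathcal B(Z),T\rangle=X(T,Z)$. Put
$$
\mathcal Y=\{T\in\mathbb L_0:\|T\|_F\le1,\ \|T\|\le k^{-3/4}\},\qquad h(b)=\max_{T\in\mathcal Y}\langle b,T\rangle .
$$

**1) A covering.** Fix a small $\delta>0$ and let $r=\lceil\sqrt k/\delta^2\rceil$. The eigenvalues of $Z$ after the first $r$ are at most $\delta k^{-1/4}$. Conjugate $Z$ by a unitary matrix close to $I_k$ that moves its leading $r$-dimensional eigenspace to a net of the Grassmannian, and round its leading block.

This gives a deterministic family $\mathcal N$ of pairs $(P,Z_0)$ with $\log\#\mathcal N\le K_\delta k^{3/2}\log k$. Here $P$ is a projector of rank $r$, $Z_0=PZ_0P$ and $\|Z_0\|_F\le1$. Every $Z$ is within $k^{-3}$, in Frobenius norm, of some $Z_0+x$ with
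$$
x\in\mathcal X_P=\{x\succeq0:\ Px=0,\ \|x\|_F\le1,\ \|x\|\le\delta k^{-1/4}\}.
$$
By (5), the squared Hilbert–Schmidt norm of the map $\mathcal B$ has mean $n(d-1)\le k^4$. So w.h.p. the rounding changes $\mathcal B(Z)$ by at most $1$ in Frobenius norm, for all $Z$.

**2) The leading block.** Fix $Z_0$, with eigenvalues $z_j$, and first assume $\|Z_0\|_F=1$. Put $b=\mathcal B(Z_0)$. If the $v_j$ are the columns of $V$ in an eigenbasis of $Z_0$, then
$$
\Omega^2:=\sup_{T\in\mathbb L_0,\ \|T\|_F\le1}\|TVZ_0\|_F^2\le\sum_jz_j^2\Lambda(v_j)^2 .
$$
Thus $\mathbb E\Omega^2\le Kw^2$ by (F3).

Let $V'$ be an independent copy of $V$. Jensen's inequality and a rotation of $(V,V')$ by $\pi/4$ give
$$
\mathbb E\|b\|^2\le\mathbb E\|\mathcal P(VZ_0V'^H+V'Z_0V^H)\|^2 .
$$
Given $V$, the last matrix is Gaussian in $\mathbb L_0$, with covariance at most $K\Omega^2$ times the identity. By (F3), $\mathbb E\|b\|^2\le Kw^4\le K\sqrt k$.

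By (5), $\mathbb E\|b\|_F^2=d-1$. The definition of $\mathcal Y$ gives
$$
\|b\|_F^2\le h(b)\max\big(\|b\|_F,\ k^{3/4}\|b\|\big).
$$
Cauchy–Schwarz now yields $\mathbb Eh(b)^2\ge\kappa k^2$. Also, $\mathbb Eh(b)\le\sqrt d\le k$.

Apply (F2) to $h(b)$ with $\lambda=k^{-3/4}$, $\rho=Kk^{1/8}$ and $s=k^{8/5}$. The deviation is $o(k)$, and $e^{-s}\#\mathcal N\to0$. By homogeneity, w.h.p., every pair in $\mathcal N$ satisfies
$$
\kappa k\|Z_0\|_F\le h(b)\le2k,\qquad\|b\|_F\le k^{3/4}h(b)\le2k^{7/4}. \tag{9}
$$

**3) The remaining block.** Fix $(P,Z_0)\in\mathcal N$, and condition on a value of $VP$ for which (9) holds. On $\mathcal X_P\times\mathcal Y$, the process $X$ is independent of $VP$, and $\|Q\|\le\delta/k$. We apply Lemma 5 with $\omega=\sqrt{n/2}+\sqrt k$.

Condition (a) holds w.h.p., because $\langle g_1,x\rangle\ge-\|(g_1)_-\|_F\|x\|_F$ for $x\succeq0$. For (b), take $y_1=g_2/\|g_2\|_F$, with $g_2$ standard Gaussian in $\mathbb L_0$. By (F3), $y_1\in\mathcal Y$ w.h.p. Since $n\le(2-\varepsilon)d$, w.h.p.
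$$
\langle g_2,y_1\rangle-\omega=\sqrt d-\sqrt{n/2}+o(k)\ge\gamma k,
$$
where $\gamma>0$ depends only on $\varepsilon$. By (9), $\langle b,y_1\rangle=O_{\mathbb P}(\|b\|_F/\sqrt d)=o_{\mathbb P}(k)$.

Choose $\eta$ small and $\delta\le\delta_0$. A union bound over $\mathcal N$ shows that, w.h.p.,
$$
h\big(\mathcal B(Z_0+x)\big)\ge\kappa\gamma k\big(\|x\|_F+\|Z_0\|_F\big)-7\eta k\ge\kappa_\varepsilon k
$$
whenever $\|Z_0+x\|_F\ge1/2$. The rounding error is at most $1$, so $\mathcal B(Z)\ne0$. ∎

## Appendix C. Proof of Theorem 3

**1) The $M$-estimator.** We use Tikhomirov's theorem [24]. Let $z_1,\dots,z_N$ be i.i.d. centered isotropic vectors of $\mathbb R^D$, with $N\ge2D$, whose one-dimensional marginals have bounded moments of order $\nu>4$. Then, with probability at least $1-1/D$,
$$
\Big\|\frac1N\sum_iz_iz_i^T-I_D\Big\|\le K\Big(\frac{\max_i|z_i|^2}N+\sqrt{D/N}\Big),
$$
where $K$ depends only on $\nu$ and on the moment bound.

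Equation (3) is equivariant, so we may assume $R=I_m$ in this step. By Assumption 1, the marginals of $y_i$ then have bounded moments of order $\nu$. Condition (4) makes $m/N$ as small as needed.

Let $\Psi(\Sigma)$ be the right side of (3) with $\Sigma$ in place of $\hat R$. For $\lambda\in\{1/2,2\}$, the matrix $\Psi(\lambda I_m)$ is the sample covariance matrix of the vectors $\tilde y_i=u(|y_i|^2/(\lambda m))^{1/2}y_i$. These satisfy $|\tilde y_i|^2/N\le2\sqrt{m/N}$. For every unit vector $v$,
$$
0\le1-\mathbb E|v^H\tilde y_i|^2\le2\sqrt{m/N}\;\mathbb E\big[|v^Hy_i|^2|y_i|^2/m\big]\le K\sqrt{m/N}.
$$
Multiply the $\tilde y_i$ by independent uniform phases, which leaves $\Psi$ unchanged. Then whiten them and apply the theorem in $\mathbb R^{2m}$. With probability at least $1-1/m$, for both values of $\lambda$,
$$
\|\Psi(\lambda I_m)-I_m\|\le\zeta:=K\sqrt{m/N}\le1/2 .
$$
The map $\Psi$ is continuous and order preserving. It therefore maps the matrix interval $[I_m/2,2I_m]$ into $[(1-\zeta)I_m,(1+\zeta)I_m]$, and has a fixed point there by Brouwer's theorem.

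For uniqueness, let $\Sigma$ and $\Sigma'$ be positive definite fixed points, and let $t$ be minimal with $\Sigma'\preceq t\Sigma$. If $t>1$, then $u(x/t)<tu(x)$ gives $\Sigma'\preceq\Psi(t\Sigma)\prec t\Sigma$, a contradiction. By symmetry, $\Sigma=\Sigma'$. In the original coordinates,
$$
(1-\zeta)R\preceq\hat R\preceq(1+\zeta)R .
$$

**2) The scatter matrix.** Since $k\ge(2+\varepsilon)\sqrt m$, Theorem 2(i) applies. Let $\hat t_\ell$ be the coefficient of lag $\ell$ of $\hat T$. For $\ell\le m/2$,
$$
|\hat t_\ell-c_\ell|\le\frac{\|\hat T-C\|_*}{m-\ell}\le\frac{Kc_0\,m}{\sqrt{Nk}} .
$$
Summing over the retained diagonals and adding the discarded ones gives $\|\check C-C\|\le\varrho$.

**3) The order.** By (4), $(1-\theta/10)C\preceq\check C\preceq(1+\theta/10)C$. Since $c_0\ge\lambda_{\min}(C)$, condition (4) also gives $\zeta\le\theta/10$, once its constant is large enough.

The matrix $C^{-1}R$ has $p$ eigenvalues at least $1+\theta$, and its other eigenvalues equal $1$. By the min–max principle, the $p$ largest eigenvalues of $\check C^{-1}\hat R$ are at least
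$$
(1+\theta)\frac{1-\theta/10}{1+\theta/10}>1+\frac\theta2 .
$$
The others are at most $(1+\theta/10)/(1-\theta/10)<1+\theta/2$. Hence $\hat p=p$. ∎

## References

[1] E. Terreaux, J.-P. Ovarlez and F. Pascal, "Robust model order selection in large dimensional elliptically symmetric noise," arXiv:1710.06735, 2017.

[2] E. Terreaux, E. Jay, F. Pascal and J.-P. Ovarlez, "A robust framework for model order selection in correlated large-dimensional CES noise," arXiv:2606.06426, 2026.

[3] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, 1985.

[4] J. W. Silverstein and P. L. Combettes, "Signal detection via spectral theory of large dimensional random matrices," *IEEE Trans. Signal Process.*, 1992.

[5] R. R. Nadakuditi and J. W. Silverstein, "Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples," arXiv:0902.4250, 2009.

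[6] J. Vinogradova, R. Couillet and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," arXiv:1403.1243, 2014.

[7] P. Tian and J. Yao, "Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening," arXiv:2006.02070, 2020.

[8] A. Paulraj and T. Kailath, "Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields," *IEEE Trans. Acoust., Speech, Signal Process.*, 1986.

[9] W. Ledermann, "On the rank of the reduced correlational matrix in multiple-factor analysis," *Psychometrika*, 1937.

[10] A. Shapiro, "Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis," *Psychometrika*, 1982.

[11] J. Saunderson, P. A. Parrilo and A. S. Willsky, "Diagonal and low-rank decompositions and fitting ellipsoids to random points," *Proc. IEEE CDC*, 2013.

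[12] J.-T. Hsieh, P. K. Kothari, A. Potechin and J. Xu, "Ellipsoid fitting up to a constant," *Proc. ICALP*, 2023.

[13] A. S. Bandeira, A. Maillard, S. Mendelson and E. Paquette, "Fitting an ellipsoid to a quadratic number of random points," *ALEA*, 2024.

[14] A. S. Bandeira and A. Maillard, "Exact threshold for approximate ellipsoid fitting of random points," *Electron. J. Probab.*, 2025.

[15] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[16] I. Nourdin, G. Peccati and F. Viens, "Comparison inequalities on Wiener space," *Stochastic Process. Appl.*, 2014.

[17] G. Peccati and N. Turchi, "The discrepancy between min–max statistics of Gaussian and Gaussian-subordinated matrices," *Stochastic Process. Appl.*, 2023.

[18] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, 1976.

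[19] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[20] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[22] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

[23] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," *Proc. COLT*, 2015.

[24] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *Int. Math. Res. Not.*, 2018.
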